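# Honest Confidence Intervals for Canonical Graphons with Unknown Labels and Flat Degree Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A canonical graphon is identified by its strictly increasing degree function, and inference is hardest where that function is nearly flat. From one dense network with unknown labels, we construct simultaneous confidence intervals for the integrals of the graphon over rectangles. They have finite-sample coverage for every canonical graphon, with no smoothness or slope condition, and they shrink at every such graphon. Suppose that the true graphon is continuously differentiable, has no row with identically zero derivative, and is bounded away from 0 and 1. Then, whatever its degree function, the maximal width is optimal at that graphon, up to logarithmic factors in the width and the sample size. For flat points of order $\kappa$, the optimal width passes from $n^{-1/2}$ to $n^{-6/(4\kappa+1)}$ to $n^{-1/(\kappa-1)}$, with transitions at $\kappa=11/4$ and $7/2$. Degree sorting is polynomially worse for every $\kappa>2$. Given a sufficiently large Lipschitz bound, we also obtain a band for the graphon itself, which is optimal at these graphons up to logarithms when $\kappa\le7/2$.**

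***Index Terms*—confidence bands, exchangeable graph model, honest inference, instance optimality, latent labels, network analysis.**

## I. Introduction

A graphon describes the population from which an exchangeable network is drawn. It is defined only up to a relabeling of its arguments. The usual remedy is to assume a version with strictly increasing degree function, called the canonical graphon [1], [2]. This suggests sorting the nodes by degree and smoothing the sorted matrix, which gives consistent estimators [2], [3], [4]. Minimax rates are known for losses that ignore the labeling [5], [6].

Less is known about uncertainty. There are inferential results for motif densities [7], [8], degree distributions [9] and individual edge probabilities [10]. Su, Hannig and Lee [11] addressed the canonical graphon itself, through fiducial intervals for its block averages. Their theory takes the labels as known and excludes flat parts of the degree function. With labels estimated by sorting, their intervals undercovered near the boundary, notably where the degree function is flat. They left unknown labels and simultaneous intervals as open problems.

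Strict monotonicity is only qualitative: the expected degrees of very different nodes may be arbitrarily close. We therefore ask whether this assumption alone permits valid inference, and how short the intervals can be. Our answers are as follows.

1. There are simultaneous intervals for all block integrals that are valid for every canonical graphon and shrink at each one (Theorems 1 and 2).
2. At each regular graphon (Definition 1) bounded away from 0 and 1, the best possible width is an explicit functional of the degree function. One procedure attains it at all of them, up to logarithms in the width and the sample size (Theorems 2 and 3).
3. In the Lipschitz model of [11], the same construction gives a simultaneous band for the graphon. At the graphons in item 2, it is optimal up to logarithms for flatness of order at most $7/2$, provided that the Lipschitz bound is large enough.

For instance, at a cubic inflection point of the degree function of such a graphon, degree sorting estimates the block integrals with error at least of order $n^{-1/3}$. The optimal honest width has order $n^{-6/13}$, up to logarithms.

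Our method proposes an order of the nodes and then uses fresh data to bound how wrong it can be. It draws on several existing ideas. Using whole rows to recover an order is familiar from graph seriation [12]. Certifying an estimate by estimating its squared error underlies honest confidence balls [13], [14], and our cross-product statistic resembles that of [15]. Calibration by the extreme of independent batches follows [16]. Passing from a confidence set for means to one for ranks appears in [17], and judging width at each individual function follows [18], [19]. To our knowledge, the resulting guarantees for graphons, the optimal widths and the least favorable graphons are new.

Sections II and III give the model and the criterion. Section IV describes the method, and Section V states the results. Section VI works out examples and Section VII concludes. All proofs are in Section VIII.

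## II. A Review on Canonical Graphons

Let $g:[0,1]^2\to[0,1]$ be symmetric and measurable. We observe only the adjacency matrix $A$, where
$$w_i\overset{iid}{\sim}\text{Uniform}(0,1),\qquad A_{ij}\mid w\overset{ind}{\sim}\text{Bernoulli}(g(w_i,w_j)),\quad 1\le i<j\le n.$$
The graphon is *canonical* if $d(u)=\int_0^1g(u,v)\,dv$ is strictly increasing. It is *$L$-Lipschitz* if it is so in each argument. For $I=[u,u']$, write $\nu(I)=d(u')-d(u)$.

Our first target is
$$G(s,t)=\int_0^s\!\!\int_0^t g(u,v)\,dv\,du .$$
Each block average in [11] is $K^2$ times an alternating sum of four values of $G$, where $K$ is the number of blocks per side. Simultaneous intervals for $G$ thus give intervals for all block averages and all $K$ at once.

**Definition 1.** (Regular graphon) A canonical graphon is *regular* if $g\in C^1([0,1]^2)$ and, for every $u$, the function $\partial_1g(u,\cdot)$ is not identically zero.

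Regularity places no lower bound on $d'(u)=\int\partial_1g(u,v)\,dv$.

**Definition 2.** (Flatness order) A degree function has *flatness order* $\kappa$ if $d'(u)\asymp\prod_j|u-z_j|^{\kappa_j-1}$ on $[0,1]$, for finitely many distinct $z_j\in[0,1]$ and exponents $\kappa_j>1$ with maximum $\kappa$. The empty product corresponds to $\kappa=1$.

## III. Honest Inference

Fix $\gamma\in(0,1/5]$. A family of random intervals $\mathcal C(s,t)$ is *honest* if, for every canonical graphon, it covers all values of $G$ with probability at least $1-\gamma$. A band $\mathcal B(u,v)$ is *$L$-honest* if it covers all values of $g$ with that probability for every $L$-Lipschitz canonical graphon. We write $|\mathcal C|$ and $|\mathcal B|$ for the maximal widths.

Two moduli govern these widths:
$$\Delta_g(x)=\sup\{|I|:\nu(I)\le x\},$$
$$\delta_g(m)=\sup\{|I|:\nu(I)\le\sigma_m(|I|)\},\qquad \sigma_m(x)=m^{-3/4}x^{-1/4}+m^{-1/2}x .$$
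Strict monotonicity gives $\Delta_g(x)\to0$ as $x\to0$, and $\delta_g(m)\to0$ as $m\to\infty$. Subdividing intervals shows that $\Delta_g(kx)\le k\Delta_g(x)$ for positive integers $k$.

The quantity $\Delta_g(n^{-1/2})$ is the resolution of degree sorting. The two terms of $\sigma_n$ correspond to two ways of changing the order without detection. The first is hidden variation in the expected degrees of nodes with otherwise identical rows. The second is a change of order $n^{-1/2}$ in the composition of the population, which tilts the degree function.

## IV. Methodology

### A. Setup

Let $n\ge8$, and take disjoint node sets $V_0,\dots,V_3$ of size $N=\lfloor n/4\rfloor$. Put
$$\ell=\log(10N^2/\gamma),\qquad a=\sqrt{2\ell/N},\qquad \epsilon=\ell/\sqrt N .$$
For $i\in V_0$, let $X_i=d(w_i)$ and $D_i=N^{-1}\sum_{l\in V_2}A_{il}$. We first build a confidence set for the vector $X$.

### B. Proposing an order

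Sort $V_1$ by degree within $V_1$. For $i\in V_0$, let $Y_i(k)$ be $1/N$ times the number of neighbors of $i$ among the first $k$ nodes of $V_1$. Form an auxiliary graph on $V_0$ by joining $i$ and $j$ when $\max_k|Y_i(k)-Y_j(k)|\le\epsilon$.

Start from any node and find a node farthest from it in this graph. Order $V_0$ by graph distance from the latter node. Reverse the order if its first node has a larger $Y_i(N)$ than its last. If the graph is disconnected, keep the original order. Ties are broken by the original indices.

Renumber $V_0$ as $1,\dots,N$ in the proposed order. A *segment* is a set of consecutive indices. Let $\hat X_i$ be the average of $D_j$ over $|j-i|\le\sqrt N$.

### C. Certifying the order

Let $R=\lceil169\ell\rceil$, and take $2R$ disjoint batches of $M=\lfloor N/(2R)\rfloor$ nodes from $V_3$. Let $D^{(j)}_i$ be the fraction of batch $j$ adjacent to $i$. For a segment $T$, let $\Pi_T$ restrict a vector to $T$ and subtract its mean over $T$. With $Z_j=\Pi_T(D^{(j)}-\hat X)$, set
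$$U_T=2\max_{j\le R}\Big\{\langle Z_{2j-1},Z_{2j}\rangle+\frac{\|Z_{2j-1}\|_1}{M}\Big\}+\frac{|T|}{M^2}.$$
If $M=0$, set $U_T=\infty$. Writing $\|\cdot\|$ for the Euclidean norm, define
$$\mathcal D=\{x\in\mathbb R^N:\ \|x-D\|_\infty\le a,\ \ \|\Pi_T(x-\hat X)\|^2\le U_T\text{ for all segments }T\}.$$
Let $\mathcal P$ be the set of rankings $\pi$ of $V_0$ that sort some $x\in\mathcal D$ into nondecreasing order.

### D. Intervals and band

For $\pi\in\mathcal P$, define $G^\pi$ by bilinear interpolation of
$$G^\pi(k/N,k'/N)=N^{-2}\sum_{\pi(i)\le k,\ \pi(j)\le k'}A_{ij}.$$
The intervals are
$$\mathcal C(s,t)=\Big[\min_{\pi\in\mathcal P}G^\pi(s,t)-6a,\ \max_{\pi\in\mathcal P}G^\pi(s,t)+6a\Big].$$

For the band, put
$$\rho(B,u)=a+\max_{\pi\in\mathcal P}\frac1{|B|}\sum_{i\in B}\Big|\frac{\pi(i)}N-u\Big|.$$
Consider all pairs of disjoint sets $B,B'\subset V_0$ of equal size that are both consecutive in the proposed order, or both consecutive in the order of $D$. Let $\bar A(B,B')$ be the edge density between them. Define $\mathcal B(u,v)$ as the intersection, over these pairs, of the intervals
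$$\bar A(B,B')\pm\big\{\sqrt\ell/|B|+L\rho(B,u)+L\rho(B',v)\big\}.$$
If $\mathcal P$ is empty, we report empty sets.

## V. Theoretical Results

Positive constants $c,C$ may depend on $g$, $L$ and $\gamma$, but not on $n$. "With high probability" (w.h.p.) means with probability tending to one. Note that $\ell\asymp\log n$.

**Lemma 1.** For every graphon, with probability at least $1-N^2e^{-\ell}$, all segments $T$ satisfy $\|\Pi_T(X-\hat X)\|^2\le U_T$.

**Theorem 1.** For every $n\ge8$, the intervals $\mathcal C$ are honest and the band $\mathcal B$ is $L$-honest.

Coverage does not depend on the quality of the proposed order. The width does.

**Theorem 2.** The following bounds hold w.h.p.

(i) For every canonical $g$, $|\mathcal C|\le C\{a+\Delta_g(4a)\}$. If $g$ is also Lipschitz, then $|\mathcal C|\le C\{a+\Delta_g(4a)^2\}$ and $|\mathcal B|\le C\{a+\Delta_g(4a)\}$.

(ii) For every regular $g$,
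$$|\mathcal C|\le C\ell^3\big\{n^{-1/2}+\delta_g(n/\ell^3)^2\big\}.$$

(iii) For every regular $g$ whose degree function has a flatness order,
$$|\mathcal B|\le C\big\{\ell^2n^{-1/2}+\delta_g(n/\ell^3)\big\}.$$

The next lower bounds hold at each fixed graphon. They apply even to a procedure designed to be short at that graphon alone.

**Theorem 3.** Let $g$ be regular and bounded away from 0 and 1. For all large $n$:

(i) Every honest $\mathcal C'$ satisfies
$$\mathbb P_g\big(|\mathcal C'|\ge c\{n^{-1/2}+\delta_g(Cn)^2\}\big)\ge1/2 .$$

(ii) Suppose that $d$ has flatness order $\kappa$ and $L\ge C_0L_g$, where $L_g$ is the Lipschitz constant of $g$ and $C_0$ is an absolute constant. Every $L$-honest $\mathcal B'$ satisfies
$$\mathbb P_g\big(|\mathcal B'|\ge c\{n^{-1/2}+n^{-3/(4\kappa+1)}\}\big)\ge1/2 .$$

The last theorem shows that the first bound of Theorem 2(i) is sharp up to logarithms in the worst case. It also measures the loss from degree sorting.

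**Theorem 4.** (i) Fix a strictly increasing $d:[0,1]\to[0.4,0.6]$. There is $c>0$ such that, for each large $n$, some graphon $g$ with degree function $d$ satisfies
$$\mathbb P_g\big(|\mathcal C'|\ge c\{n^{-1/2}+\Delta_g(n^{-1/2})/\ell\}\big)\ge1/2$$
for every honest $\mathcal C'$.

(ii) Let $g$ be regular and bounded away from 0 and 1, with flatness order $\kappa>2$. Define $\tilde G$ like $G^\pi$, using the whole network sorted by observed degree. Then $\|\tilde G-G\|_\infty\ge cn^{-1/\kappa}$ w.h.p.

## VI. Examples

For any strictly increasing $f\in C^1[0,1]$ and small $c>0$, the graphon
$$g(u,v)=\tfrac12+c\big\{f(u)+f(v)+(u-\tfrac12)(v-\tfrac12)\big\}$$
is regular, and $d'=cf'$. Regular graphons can therefore have infinitely many flat points, or flat points of infinite order. Theorems 2(ii) and 3(i) cover these cases.

For flatness order $\kappa$, we have $\min_{|I|=x}\nu(I)\asymp x^\kappa$. Hence
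$$\delta_g(m)\asymp m^{-3/(4\kappa+1)}+m^{-1/(2\kappa-2)},$$
where the last term is absent if $\kappa=1$. This gives Table I.

TABLE I: Optimal honest widths, up to logarithms, under the assumptions of Theorem 3.

| Flatness order | Intervals for $G$ | Band for $g$ |
|---|---|---|
| $1\le\kappa\le5/4$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $5/4\le\kappa\le11/4$ | $n^{-1/2}$ | $n^{-3/(4\kappa+1)}$ |
| $11/4\le\kappa\le7/2$ | $n^{-6/(4\kappa+1)}$ | $n^{-3/(4\kappa+1)}$ |
| $\kappa>7/2$ | $n^{-1/(\kappa-1)}$ | between $n^{-3/(4\kappa+1)}$ and $n^{-1/(2\kappa-2)}$ |

Among the four test graphons of [11], $g_1$ and $g_4$ have $d'$ bounded below, while $g_2$ and $g_3$ are Lipschitz with $d'(u)\asymp u$. Theorem 2(i) gives $|\mathcal C|=O_P(\sqrt{\log n/n})$ for all four, boundary included.

## VII. Concluding Remarks

Strict monotonicity of degrees is enough for honest inference on block integrals with unknown labels. At a regular graphon, the labels can be estimated at nearly the rate $n^{-1/2}$ however flat the degree function is (Lemma 2 below). The slower rates in Table I are the cost of verifying that the recovered order is the canonical one.

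Our results concern dense networks and statistical limits. The constants are large, and we do not give an efficient algorithm for optimizing over $\mathcal P$. The optimal band width for $\kappa>7/2$ remains open.

## VIII. Technical Details

We use Hoeffding's inequalities [20] and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [21]. Let $\pi^*$ rank $V_0$ by its true labels, and let $F_N$ be the empirical distribution function of those labels.

### A. Proof of Lemma 1

Feige [22] proved that a sum of independent nonnegative variables, each with mean at most one, is less than its mean plus one with probability at least $1/13$. Consequently, an average of $M$ i.i.d. variables with range of length $\lambda$ is at least its mean minus $\lambda/M$ with probability at least $1/13$.

Condition on the labels of $V_0\cup V_1\cup V_2$ and the edges among these nodes. The columns $(A_{il})_{i\in V_0}$, $l\in V_3$, are then i.i.d. with mean $X$. Fix $T$ and let $\mu=\Pi_T(X-\hat X)$. Apply Feige's bound to batch 1, and then to batch 2 given batch 1. With probability at least $1/169$,
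$$\langle Z_1,\mu\rangle\ge\|\mu\|^2-\|\mu\|_1/M,\qquad \langle Z_1,Z_2\rangle\ge\langle Z_1,\mu\rangle-\|Z_1\|_1/M .$$
Since $\|\mu\|_1/M\le\|\mu\|^2/2+|T|/(2M^2)$, these imply $\|\mu\|^2\le U_T$. All $R$ independent pairs of batches fail with probability at most $e^{-\ell}$. There are at most $N^2$ segments. ■

### B. Proof of Theorem 1

Let $H(s,t)$ be the average of $A_{ij}1\{w_i\le s,w_j\le t\}$ over distinct $i,j\in V_0$. Its mean is $G(s,t)$. Terms with disjoint pairs of nodes are independent, so Hoeffding's bound for U-statistics gives
$$\mathbb P(|H(s,t)-G(s,t)|>a)\le2e^{-(N-1)a^2}\le2e^{-\ell}.$$
Together with the DKW and Hoeffding inequalities and Lemma 1, this shows that the following hold with probability at least $1-5N^2e^{-\ell}$. We have
$$\sup_u|F_N(u)-u|\le a,\qquad\|D-X\|_\infty\le a, \tag{1}$$
we have $X\in\mathcal D$, and $|H-G|\le a$ on the grid of mesh $1/N$.

On this event $\pi^*\in\mathcal P$. On the grid, $|G^{\pi^*}-H|\le2a+1/N$. Both $G$ and $G^{\pi^*}$ are 1-Lipschitz, so $\|G^{\pi^*}-G\|_\infty\le3a+3/N\le6a$. Thus $\mathcal C$ covers $G$.

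Given all labels, the edges within $V_0$ are independent of the at most $2N^3$ pairs $(B,B')$. Except with probability $4N^3e^{-2\ell}\le N^2e^{-\ell}$, each $\bar A(B,B')$ is within $\sqrt\ell/|B|$ of the average of $g(w_i,w_j)$ over $B\times B'$. By (1), $|w_i-\pi^*(i)/N|\le a$. For $L$-Lipschitz $g$, that average is therefore within $L\rho(B,u)+L\rho(B',v)$ of $g(u,v)$. The total failure probability is below $\gamma$. ■

### C. Proof of Theorem 2

The event (1) holds w.h.p. Hoeffding's inequality and a union bound over $4^N$ pairs of sets also give, w.h.p.,
$$\max_{S,S'\subset V_0}\Big|\sum_{i\in S,\,j\in S'}\{A_{ij}-g(w_i,w_j)\}\Big|\le CN^{3/2}. \tag{2}$$

*Part (i).* Write $\Delta=\Delta_g(4a)$. Each $x\in\mathcal D$ has $\|x-X\|_\infty\le2a$. A ranking $\pi\in\mathcal P$ can thus invert only nodes whose labels differ by at most $\Delta$, and
$$\max_i|\pi(i)-\pi^*(i)|\le N(\Delta+2a). \tag{3}$$
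The first $k$ nodes under $\pi$ and under $\pi^*$ differ by exchanging $O(N(\Delta+a))$ nodes, with labels in an interval of length $O(\Delta+a)$. This gives the first bound on $|\mathcal C|$ and, with (2), the second.

The order of $D$ also satisfies (3). For the band, take $B,B'$ of size $\lceil\sqrt N\rceil$ near positions $uN,vN$ in that order.

The remaining parts need three lemmas.

**Lemma 2.** If $g$ is regular, then w.h.p. the proposed order satisfies $\max_i|w_i-i/N|\le C\epsilon$.

*Proof.* The function
$$(u,u')\mapsto\sup_t\Big|\int_0^t\frac{g(u,v)-g(u',v)}{u-u'}\,dv\Big|$$
extends continuously to the diagonal. It is positive there by regularity, and positive elsewhere by taking $t=1$. Hence it lies between two positive constants.

By the argument for (3), the $k$th node of $V_1$ has label $k/N+o(1)$, uniformly in $k$, w.h.p. The difference quotients above are bounded and equicontinuous in $v$, so their sums over these nodes converge uniformly to the integrals. Also, w.h.p. every $Y_i(k)$ is within $a=o(\epsilon)$ of its conditional mean.

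It follows that $i$ and $j$ are joined if $|w_i-w_j|\le c\epsilon$, and are not joined if $|w_i-w_j|>C\epsilon$. Gaps between labels are at most $2a$. The auxiliary graph is therefore connected, and nodes whose labels differ by $O(\epsilon)$ are at bounded graph distance.

Let $o$ be a root, and suppose that $w_i$ lies between $w_o$ and $w_j$, or within $O(\epsilon)$ of $w_o$. A shortest path from $o$ to $j$ contains a node whose label is within $O(\epsilon)$ of $w_i$. From that node, reaching $i$ takes boundedly many steps. Reaching $j$ takes at least $|w_j-w_i|/(C\epsilon)-O(1)$ steps. Thus $j$ is farther from $o$ than $i$ once $|w_j-w_i|\ge C'\epsilon$.

A farthest node consequently has its label within $O(\epsilon)$ of 0 or 1. Distances from it order all pairs with label difference at least $C'\epsilon$ in one common direction. Since $d(0)<d(1)$, the reversal rule selects the increasing direction. Now use (1). ■

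Let $d_i=d(i/N)$, extended by $d(0)$ for $i<0$ and by $d(1)$ for $i>N$. For an integer $r\ge1$, put
$$\omega_i=d_{i+r}-d_{i-r},\qquad \nu_r(T)=d_{\max T+r}-d_{\min T-r}.$$

**Lemma 3.** Let $g$ be regular and $r=\lceil C_1N\epsilon\rceil$, with $C_1$ large. W.h.p., for every $x\in\mathcal D$ and every segment $T$ of size $k\ge r$, the vector $\eta_i=x_i-d_i$ satisfies
$$\|\Pi_T\eta\|^2\le C\sum_{i\in T}\omega_i^2+C\ell^2k\,\sigma_n(k/N)^2 . \tag{4}$$

*Proof.* All concentration bounds below hold simultaneously w.h.p., by Hoeffding's inequality and a union bound over polynomially many events.

Write $D=X+\beta+\zeta$, where $X+\beta$ is the mean of $D$ given all labels. Since $g$ is Lipschitz,
$$|\beta_i-\beta_{i'}|\le C|w_i-w_{i'}|\sqrt{\ell/N}.$$
The local averages of $\zeta$ that enter $\hat X$ are at most $C\sqrt\ell N^{-3/4}$ in absolute value. By Lemma 2, $X_{i'}\in[d_{i-r},d_{i+r}]$ whenever $|i'-i|\le\sqrt N$. Since $\Pi_T$ removes constants, both $\mu=\Pi_T(X-\hat X)$ and $\Pi_T((d_i)_i-\hat X)$ have squared norm bounded by the right side of (4). It remains to bound $U_T$ in the same way.

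Decompose $D^{(j)}=X+\beta^{(j)}+\zeta^{(j)}$ likewise, and put $v_j=\mu+\Pi_T\beta^{(j)}$. Then
$$\|v_j\|^2\le2\|\mu\|^2+Ck(k/N)^2\ell/M,\qquad\|Z_j\|\le\|v_j\|+C\sqrt{k\ell/M}.$$
Given all labels and the edges used in Section IV-B, the coordinates of the $\zeta^{(j)}$ are independent and sub-Gaussian with variance proxy $1/(4M)$. Hence
$$\begin{aligned}\langle Z_1,Z_2\rangle&=\langle v_1,v_2\rangle+\langle\zeta^{(1)},v_2\rangle+\langle Z_1,\zeta^{(2)}\rangle\\&\le\|v_1\|\|v_2\|+C\sqrt{\ell/M}\,(\|v_2\|+\|Z_1\|),\end{aligned}$$
and similarly for the other pairs. As $k\le C\ell M$, we also have $\|Z_j\|_1/M\le C\sqrt{\ell/M}\,\|Z_j\|$ and $k/M^2\le C\ell/M$. Therefore
$$U_T\le C\|\mu\|^2+C\frac\ell M\Big\{\frac{k^3}{N^2}+\sqrt k\Big\}\le C\|\mu\|^2+C\ell^2k\,\sigma_n(k/N)^2 .\qquad■$$

The next lemma is deterministic. It turns local variance bounds into a bound on misranking, for an arbitrary monotone sequence. For $S\subset\{1,\dots,N\}$, let
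$$\Lambda(S)=\sum_{i\in S}i-\sum_{i=1}^{|S|}i .$$

**Lemma 4.** Let $\theta=1/160$, let $1\le r\le\theta^2b$ and $b\le N$ be integers, and let $\sigma\ge1/N$. Suppose that $d_{i+b}-d_i\ge\sigma$ for $0\le i\le N-b$. Suppose also that $x_i=d_i+\eta_i$ satisfies
$$\|\Pi_T\eta\|^2\le\theta^2b\sigma^2+r\,\nu_r(T)^2 \tag{5}$$
for all segments with $b\le|T|\le2b$. If $x\le\tau$ on $S$ and $x\ge\tau$ off $S$, then
$$\Lambda(S)\le CE,\qquad E=(b^2+rN)\log^2N,$$
with an absolute constant $C$.

*Proof.* Let $m_i$ be the mean of $\eta$ on $T_i=(i-b,i]$. For $i\le i'\le i+b$ and $T=T_i\cup T_{i'}$, we have $\nu_r(T)\ge\sigma$, so
$$|m_{i'}-m_i|\le2\|\Pi_T\eta\|/\sqrt b\le4\theta\nu_r(T). \tag{6}$$

*Step 1: a one-sided bound.* For $0\le p\le N-2b$, we claim that
$$\tau\le d_p+m_{p+2b}\quad\Longrightarrow\quad\sum_{i\in S,\ i>p}(i-p)\le CE. \tag{7}$$
Indices $i\le p+2b$ contribute at most $4b^2$. For the others, let $\Gamma_i=d_i-d_p\in[1/N,1]$. Chain (6) in steps of $b$, with a shorter last step. The enlarged segments overlap at most five times, so
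$$|m_i-m_{p+2b}|\le20\theta\,\Gamma_{i+r}=\Gamma_{i+r}/8 .$$
In each residue class modulo $r$, at most $\log_2N$ indices have $\Gamma_{i+r}>2\Gamma_i$. These contribute at most $rN\log_2N$.

Group the remaining indices by the integers $q\ge2$ and $j\ge0$ for which
$$qb<i-p\le(q+1)b,\qquad2^{-j-1}<\Gamma_i\le2^{-j}.$$
There are $O(\log N)$ values of $j$, and a nonempty group has $q\sigma\le2^{-j}$. Let $i^*$ be the largest index in such a group. The group lies in $T_{i^*}$, and each of its members in $S$ satisfies
$$\eta_i-m_{i^*}\le-\Gamma_i+\Gamma_{i^*+r}/8\le-2^{-j-2}.$$
By (5), the number of these members is at most
$$16b/q^2+16r\,4^j\nu_r(T_{i^*})^2 .$$
The first terms, weighted by $(q+1)b$, sum to $O(b^2\log^2N)$. For fixed $j$, bounded overlap gives $\sum_q\nu_r(T_{i^*})\le C2^{-j}$. The second terms, weighted by $N$, therefore sum to $O(rN\log N)$. This proves (7).

The same argument, run to the left, gives
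$$\tau\ge d_{p'}+m_{p'-b}\quad\Longrightarrow\quad\sum_{i\notin S,\ i\le p'}(p'-i)\le CE \tag{8}$$
for $2b\le p'\le N$.

*Step 2: joining the two sides.* Let $\alpha_k=d_{kb}-d_{(k-1)b}\in[1/N,1]$ for $1\le k\le N/b$. Call $k$ an *anchor* if $\alpha_j$ is defined and at most $2\alpha_k$ for all $|j-k|\le3$. One can move to an increment more than twice as large at most $\log_2N$ times. Hence every run of $C\log N$ consecutive values of $k$ contains an anchor.

At an anchor, four applications of (6) give
$$|m_{(k+2)b}-m_{(k-2)b}|\le128\theta\alpha_k\le\alpha_k .$$
So either the premise of (7) holds with $p=kb$, or that of (8) holds with $p'=(k-1)b$. The conclusion of (8) is trivial at $p'=0$, and that of (7) is trivial at $p=N$. Scanning the anchors from left to right, we find $p'\le p\le p'+Cb\log N$ at which both conclusions hold. Finally,
$$\Lambda(S)\le\sum_{i\in S,\ i>p}(i-p)+\sum_{i\notin S,\ i\le p}(p-i)\le CE+4(p-p')^2\le C'E.\qquad■$$

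*Part (ii).* We have $\sum_{i\in T}\omega_i^2\le2r\nu_r(T)^2$. After enlarging $r$ by a constant factor, the first term of (4) is thus at most $r\nu_r(T)^2$. Put
$$m=n/\ell^3,\qquad b=\max\{\lfloor N\delta_g(m)\rfloor+1,\lceil r\ell\rceil\},\qquad\sigma=\sigma_m(b/N).$$
Then $b=o(N)$, and $d_{i+b}-d_i\ge\sigma\ge1/N$ for $0\le i\le N-b$. Moreover $\ell^2\sigma_n(b/N)^2\le\sigma^2/\ell$. For large $n$, Lemma 4 therefore applies to every initial set $S$ of every $\pi\in\mathcal P$.

Match the elements of $S$ with $1,\dots,|S|$ in increasing order. For every $v$, this gives
$$\Big|\sum_{i\in S}g(i/N,v)-\sum_{i\le|S|}g(i/N,v)\Big|\le C\Lambda(S)/N .$$
Apply this in both arguments, and use (2) and Lemma 2. We obtain $\|G^\pi-G\|_\infty\le C(\epsilon+E/N^2)$ for all $\pi\in\mathcal P$, which proves (ii).

*Part (iii).* Definition 2 implies that, for intervals $J'\subset J$ of comparable lengths,
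$$\sup_Jd'\le C\nu(J')/|J'|. \tag{9}$$
Indeed, a fixed fraction of $J'$ lies at distance at least $c|J|$ from every $z_j$.

Keep $b$ as above. Partition the indices into consecutive segments $B_k$ with sizes in $[b,2b)$, and let $\alpha_k\ge\sigma$ be the increment of $d$ over the corresponding interval. By (9), neighboring $\alpha_k$ are comparable, and $\omega_i\le C\alpha_k/\ell$ on $T=B_k\cup B_{k+1}$. Thus (4) gives $\|\Pi_T\eta\|^2\le Cb\alpha_k^2/\ell$.

By (9), the means of $(d_i)$ on $B_k$ and $B_{k+1}$ differ by at least $c\alpha_k$. The block means $\bar x_k$ of any $x\in\mathcal D$ therefore satisfy $\bar x_{k+1}-\bar x_k\ge c\alpha_k$. The variance of $x$ on $B_k$ is at most $C\alpha_k^2$. Using (9) again, for $j<k$,
$$\bar x_k-\bar x_j\ge c\sum_{i=j}^k\alpha_i\ge c(k-j)\max(\alpha_j,\alpha_k).$$
By Chebyshev's inequality, a ranking that sorts $x$ inverts at most a fraction $C/(k-j)^2$ of $B_j\times B_k$.

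Now $|\pi(i)-i|$ is at most the number of inversions involving $i$, so its average over each $B_k$ is at most $Cb$. Take $B,B'$ to be the first $b$ nodes of two distinct blocks within $Cb$ of $uN$ and $vN$. The resulting half-width is at most $\sqrt\ell/b+C(a+b/N)$, which proves (iii). ■

### D. Proof of Theorem 3

Suppose that two admissible graphons have network laws within total variation $1/10$. Under the first law, an honest interval covers both target values with probability at least $1-2\gamma-1/10\ge1/2$. We construct such pairs.

For a graphon on any probability space, a *lower set* is a set on which the degrees are no larger than anywhere on its complement.

**Lemma 5.** Let $W$ be a graphon with nested lower sets $S,T$ of masses $s,t$. For fixed $n$, there are canonical graphons whose network laws converge to that of $W$ and whose values $G(s,t)$ converge to $\iint_{S\times T}W$.

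*Proof.* Average $W$ over a finite partition refining $S$ and $T$, with arbitrarily small $L^1$ error. The new degrees are averages of the old ones, so $S$ and $T$ remain lower sets. Lay the cells on $[0,1]$ in degree order, breaking ties so that $S$ and $T$ are initial intervals. Mix the result with an arbitrarily small multiple of $(u+v)/2$ to make it canonical. An $L^1$ change of size $\lambda$ changes the network law by at most $n^2\lambda$ in total variation. ■

**Lemma 6.** Let $g$ be bounded away from 0 and 1, and let $|I|\ge1/n$. Let $(w_i,\xi_i)$ be i.i.d., with $w_i$ uniform, $\mathbb E(\xi_i\mid w_i)=0$ and $|\xi_i|\le\sigma1\{w_i\in I\}$. If $\sigma^4n^3|I|$ is below a small constant, the network with edge probabilities $g(w_i,w_j)+\xi_i+\xi_j$ is within total variation $1/20$ of $\mathbb P_g$.

*Proof.* We use the second moment method [23]. Reveal $w$, let $k$ labels lie in $I$, and write $g_{ij}=g(w_i,w_j)$. With $\xi'$ a conditionally independent copy of $\xi$, the second moment of the likelihood ratio is
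$$\mathbb E\prod_{i<j}\Big\{1+\frac{(\xi_i+\xi_j)(\xi_i'+\xi_j')}{g_{ij}(1-g_{ij})}\Big\}\le\mathbb E\exp(\xi^\top Q\xi').$$
Here $Q$ is a symmetric $k\times k$ matrix with operator norm at most $Cn$. Both vectors are $\sigma$-sub-Gaussian. Replacing them in turn by Gaussian vectors bounds the right side by
$$\det(\mathrm{Id}-\sigma^4Q^2)^{-1/2}\le\exp(C\sigma^4n^2k).$$
Averaging over the binomial variable $k$ gives at most $\exp(2C\sigma^4n^3|I|)$, which is close to one. ■

*A test direction.* Let $y_t(u)=\int_0^tg(u,v)\,dv$. The set $\{d'>0\}$ is dense. By regularity, each $u$ therefore has some $t\in(0,1)$ with $t\ne u$, $d'(t)>0$ and $y_t'(u)\ne0$. By compactness, finitely many values of $t$ suffice for the following: each sufficiently short interval $I$ has such a $t$ with
$$\operatorname{dist}(t,I)\ge c,\qquad|y_t'|\ge c\ \text{ on the }c\text{-neighborhood of }I. \tag{10}$$

*Tilting.* Keep the kernel $g$, but draw the labels from the density $1+\vartheta(1_{[0,t]}-t)$, where $|\vartheta|=0.1n^{-1/2}$. By Pinsker's inequality, the network law changes by less than $1/20$. The degree function becomes
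$$\tilde d=(1-\vartheta t)d+\vartheta y_t .$$
For $t=1/2$, the edge density changes by at least $cn^{-1/2}$, because $d$ is strictly increasing. Lemma 5 then gives the lower bound $cn^{-1/2}$ for $G(1,1)$ at every canonical graphon, with $c$ depending only on $d$.

*Part (i).* Let $\delta=\delta_g(Kn)$ for a large constant $K$. We may assume that $\delta^2$ exceeds a large multiple of $n^{-1/2}$. Choose $I=[u_1,u_2]$ of length $\delta$ with $\nu(I)\le\sigma_{Kn}(\delta)$, and choose $t$ by (10). One of two cases holds.

*Case 1: $\nu(I)\le2(Kn)^{-3/4}\delta^{-1/4}$.* Give each node in $I$ an independent fair perturbation $\xi=\pm\nu(I)$. Lemma 6 applies for large $K$. In the perturbed graphon $W$, the set $S=\{w<u_1\}\cup\{\xi<0\}$ is a lower set of mass $s=(u_1+u_2)/2$. For large $n$, $T=\{w\le t\}$ is a lower set nested with $S$. Moreover,
$$\iint_{S\times T}W-G(s,t)=\frac12\int_s^{u_2}y_t-\frac12\int_{u_1}^sy_t+O(\delta\nu(I)).$$
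This has absolute value at least $c\delta^2$, by (10) and $\nu(I)=o(\delta)$. Apply Lemma 5.

*Case 2: $\nu(I)\le2\delta(Kn)^{-1/2}$.* Tilt with the sign that makes $\vartheta y_t$ decreasing near $I$. For large $K$, every value of $\tilde d$ on the left third of $I$ exceeds every value on its right third. Some sublevel set $S$ of $\tilde d$ thus contains the right third and misses the left third.

Let $s$ be the Lebesgue measure of $S$. Since $\tilde d-d\to0$ in $C^1$, the set $S\triangle[0,s]$ lies within $o(1)$ of $I$. Since $d'(t)>0$, the set $T=[0,t]$ remains a lower set, nested with $S$. By (10),
$$\Big|\iint_{S\times T}g-G(s,t)\Big|=\int_{S\triangle[0,s]}|y_t(u)-y_t(s)|\,du\ge c\delta^2 .$$
Passing to the tilted measure changes the masses and the integral by $O(n^{-1/2})$. Lemma 5 completes (i).

*Part (ii), $\kappa\le5/4$.* Use the tilt with $t=1/2$. The derivative $\tilde d'$ is at least $-Cn^{-1/2}$, and it is positive outside a set of measure $O(n^{-2})$. We can restore strict monotonicity by adding $\xi(u)+\xi(v)$ to the kernel, with $\|\xi'\|_\infty=O(n^{-1/2})$ and $\|\xi\|_\infty=O(n^{-5/2})$. This changes the network law by $o(1)$. Reparametrizing by the tilted quantile function gives an $L$-Lipschitz canonical graphon. Its edge density differs from that of $g$ by at least $cn^{-1/2}$, and hence so does one of its values.

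*Part (ii), $\kappa>5/4$.* We must realize the hidden variation by a Lipschitz canonical graphon. We do so with a cascade of folds that shrink toward both ends of an interval.

Let $I$ have length $\delta=c_1n^{-3/(4\kappa+1)}$ and an endpoint at a flat point of order $\kappa$. Then $\nu(I)\le C\delta^\kappa$, and $\nu(I)^4n^3\delta$ is small when $c_1$ is small.

Identify $d(I)$ affinely with $[0,1]$, and let $x_j=2^j/(1+2^j)$ for $j\in\mathbb Z$. Consecutive gaps $\lambda_j=x_{j+1}-x_j$ have ratios in $[1/2,2]$. Define
$$f(x_j)=x_{j+2}\quad(j\text{ even}),\qquad f(x_j)=x_{j-2}\quad(j\text{ odd}).$$
Interpolate linearly, and let $f$ be the identity outside the interior of $d(I)$. Then $f$ is continuous, and $1\le|f'|\le C$ on each linear piece.

A point $y\in(x_k,x_{k+1})$ has at most five preimages, all in gaps $j$ with $|j-k|\le2$. It has a preimage on each side at distance at least $c\lambda_k$: use the gaps $k\pm2$ if $k$ is odd, and $k\pm1$ if $k$ is even. These constants are absolute. Give every preimage a small absolute weight $c_0$, and divide the remaining weight between those two so that the weighted mean is $y$.

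Given $w\in I$, draw $X'$ from the preimages of $d(w)$ with these weights. For $w\notin I$, put $X'=d(w)$. Then $\mathbb E(X'\mid w)=d(w)$. Also $w=d^{-1}(f(X'))$, so $X'$ has no atoms. For $x<x'$ in one linear piece,
$$\mathbb P(x<X'\le x')\ge c_0\big|d^{-1}(f(x'))-d^{-1}(f(x))\big|\ge c_0(x'-x)/L_g .$$
Sum over pieces and use continuity. The quantile function $q$ of $X'$ is then strictly increasing and $(L_g/c_0)$-Lipschitz. The map $\phi=d^{-1}\circ f\circ q$ is $(1/c_0)$-Lipschitz, preserves Lebesgue measure, and is the identity outside $I$. Set
$$h(u,v)=g(\phi(u),\phi(v))+\xi(u)+\xi(v),\qquad\xi=q-d\circ\phi .$$
The degree function of $h$ is $q$. Thus $h$ is canonical and $(3L_g/c_0)$-Lipschitz, and we take $C_0=3/c_0$. Since $|\xi|\le\nu(I)$, Lemma 6 shows that $\mathbb P_h$ is within $1/20$ of $\mathbb P_g$.

On $[x_0,x_1]$, the map $f$ decreases from $4/5$ to $1/3$. By (9), $\phi$ therefore decreases by at least $c\delta$ over some interval. Hence $|\phi(u)-u|\ge c\delta/2$ for some $u\in I$. With $t$ as in (10),
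$$\Big|\int_0^t(h-g)(u,v)\,dv\Big|\ge|y_t(\phi(u))-y_t(u)|-2\nu(I)\ge c'\delta .$$
So $\|h-g\|_\infty\ge c'\delta$, as required. ■

### E. Proof of Theorem 4

*Part (i).* Tilting gives the term $n^{-1/2}$. For the other term, choose $I$ with $\nu(I)\le n^{-1/2}$ and $|I|\ge\Delta_g(n^{-1/2})/2$. Let $k=\lceil\ell\rceil$.

The Hobby–Rice theorem [24] states that any $k+1$ integrable functions on an interval are orthogonal to some $\pm1$-valued function with at most $k+1$ sign changes. Let $\varphi$ be such a function for $1,d,\dots,d^k$ on $I$, and set it to zero elsewhere. Let $\psi$ equal $1$ and $-1$ on the two halves of an interval of length $1/4$ disjoint from $I$, and zero elsewhere. The graphons
$$g_\pm(u,v)=d(u)+d(v)-\int_0^1d\ \pm\ 0.1\{\varphi(u)\psi(v)+\psi(u)\varphi(v)\}$$
take values in $[0.1,0.9]$ and have degree function $d$. Some $s$ has $|\int_0^s\varphi|\ge|I|/(2k+4)$. If $t$ is the midpoint of the support of $\psi$, the two values $G(s,t)$ differ by at least $c|I|/\ell$.

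Describe a node in $I$ by its sign $\pm\varphi(w)$ and its degree $d(w)$, and any other node by its label. Both models have the same edge probabilities given these types. The sign is fair in both, and given the sign, the two degree distributions share their first $k$ moments.

Change the type distribution one node at a time, conditioning on the other types and on this node's sign. For a node in $I$, the row is a mixture of product Bernoulli laws with parameters $p_j+z$, where $p_j\in[0.1,0.9]$ and $0\le z\le n^{-1/2}$. Expand the likelihood ratio relative to $z=0$ in orthogonal products of centered edge indicators. The terms of degree at most $k$ agree in the two mixtures. Their squared $L^2$ distance is therefore at most
$$\sum_{j>k}\binom nj12^jn^{-j}\le\sum_{j>k}\frac{12^j}{j!}=o(n^{-2}).$$
Summing total variation distances over the $n$ nodes gives $o(1)$. The two-point argument applies at $g_+$.

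*Part (ii).* Let $I$ have length $\delta=n^{-1/(2\kappa)}$ and an endpoint $z$ that is a flat point of order $\kappa$. Choose $t$ by (10). The sets
$$S=\Big\{i:\deg i\le\sum_jg(z,w_j)\Big\},\qquad T=\{i:\deg i\le nd(t)\}$$
are initial sets of the degree order.

W.h.p. over the labels, each node in $I$ has conditional mean degree within $O(\sqrt n)$ of the threshold defining $S$. Its conditional variance is of order $n$. By the Berry–Esseen theorem, it belongs to $S$ with conditional probability in $[c,1-c]$. Two such events share only one edge, so their covariance is $O(1/n)$. By Chebyshev's inequality, w.h.p. both $S$ and its complement contain at least $cn\delta$ nodes from each third of $I$.

W.h.p., $S$ differs from $\{i:w_i\le z\}$ only within $o(1)$ of $z$. Since $d'(t)>0$, the set $T$ differs from $\{i:w_i\le t\}$ in $O(na)$ nodes. Let $S^*$ consist of the $|S|$ nodes with smallest labels, and let $s$ be the largest of those labels. The analogues of (1) and (2) for the whole network, together with (10), give
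$$\Big|(\tilde G-G)\Big(\frac{|S|}n,\frac{|T|}n\Big)\Big|\ge\frac1n\sum_{i\in S\triangle S^*}|y_t(w_i)-y_t(s)|-Ca\ge c\delta^2-Ca .$$
Since $\kappa>2$, we have $a=o(\delta^2)$, and the claim follows. ■

## References

[1] P. J. Bickel and A. Chen, "A nonparametric view of network models and Newman–Girvan and other modularities," *Proc. Natl. Acad. Sci.*, vol. 106, 2009.

[2] J. Yang, C. Han, and E. Airoldi, "Nonparametric estimation and testing of exchangeable graph models," in *AISTATS*, 2014.

[3] S. Chan and E. Airoldi, "A consistent histogram estimator for exchangeable graph models," in *ICML*, 2014.

[4] C. Borgs, J. T. Chayes, H. Cohn, and S. Ganguly, "Consistent nonparametric estimation for heavy-tailed sparse graphs," arXiv:1508.06675.

[5] C. Gao, Y. Lu, and H. H. Zhou, "Rate-optimal graphon estimation," *Ann. Statist.*, vol. 43, 2015.

[6] O. Klopp, A. B. Tsybakov, and N. Verzelen, "Oracle inequalities for network models and sparse graphon estimation," *Ann. Statist.*, vol. 45, 2017.

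[7] A. Green and C. R. Shalizi, "Bootstrapping exchangeable random graphs," *Electron. J. Statist.*, vol. 16, 2022.

[8] A. Chatterjee, S. Dan, and B. B. Bhattacharya, "Higher-order graphon theory: Fluctuations, degeneracies, and inference," arXiv:2404.13822.

[9] R. Lunde and S. Lahiri, "Uniform central limit theorems for degree distributions of sparse graphon models," arXiv:2611.06892.

[10] B. Aalipur and R. Kilby, "Leave-one-out neighborhood smoothing for graphons: Berry–Esseen bounds and edge-wise confidence intervals," arXiv:2602.02319.

[11] Y. Su, J. Hannig, and T. C. M. Lee, "Uncertainty quantification in graphon estimation using generalized fiducial inference," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 8, 2022.

[12] J. Janssen and A. Smith, "Reconstruction of line-embeddings of graphons," arXiv:2007.06444.

[13] K.-C. Li, "Honest confidence regions for nonparametric regression," *Ann. Statist.*, vol. 17, 1989.

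[14] J. Robins and A. van der Vaart, "Adaptive nonparametric confidence sets," *Ann. Statist.*, vol. 34, 2006.

[15] S. X. Chen and Y.-L. Qin, "A two-sample test for high-dimensional data with applications to gene-set testing," *Ann. Statist.*, vol. 38, 2010.

[16] A. K. Kuchibhotla, S. Balakrishnan, and L. Wasserman, "The HulC: Confidence regions from convex hulls," *J. R. Stat. Soc. B*, vol. 86, 2024.

[17] M. Mogstad, J. P. Romano, A. M. Shaikh, and D. Wilhelm, "Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries," *Rev. Econ. Stud.*, vol. 91, 2024.

[18] M. G. Low, "On nonparametric confidence intervals," *Ann. Statist.*, vol. 25, 1997.

[19] T. T. Cai, M. G. Low, and Y. Xia, "Adaptive confidence intervals for regression functions under shape constraints," *Ann. Statist.*, vol. 41, 2013.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

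[21] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.

[22] U. Feige, "On sums of independent random variables with unbounded variance and estimating the average degree in a graph," *SIAM J. Comput.*, vol. 35, 2006.

[23] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[24] C. R. Hobby and J. R. Rice, "A moment problem in $L_1$ approximation," *Proc. Amer. Math. Soc.*, vol. 16, 1965.
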